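\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,titlesec}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\titleformat*{\paragraph}{\scshape}

\newtheorem{asn}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\cum}{Cum}
\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{The Uniform Validity of Local Projection Inference\\ Has a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{MOPM} showed that the heteroskedasticity-robust t-statistic from a lag-augmented local projection is asymptotically standard normal, uniformly over the persistence of the data and over many horizons. Their argument takes sixteen lemmas and a corrigendum. This paper proves the same theorem, under the same assumptions, from three short lemmas. The main step is to bound sample moments of the multi-step forecast error one lag at a time, so that each piece is a martingale. A separate argument shows that the theorem's high-level assumption on the regressors follows from its other assumptions and can be deleted.
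\end{abstract}

\noindent\emph{Keywords:} impulse response, lag augmentation, martingale, uniform inference.

\section{Introduction}

A local projection estimates an impulse response by regressing a future outcome on today's data \citep{Jorda}. A leading justification for the resulting confidence intervals is Proposition 1 of \citet[henceforth MOPM]{MOPM}. If the data follow a VAR($p$) and the regression controls for $p$ lags, then Eicker-Huber-White standard errors and normal critical values are valid uniformly over stationary and unit root processes, at all horizons $h=o(T)$. Under stationarity, the horizon may even be proportional to the sample size $T$.

The procedure is elementary, but its published justification is long. The regression error is a moving average whose length and coefficients both vary over the parameter space. MOPM control sample moments of this error by computing their autocovariances. This leads to fourfold sums, and then to inequalities that compare impulse responses across horizons.

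In this paper we give a proof that needs neither. We split the error into its $h$ terms, sum each term over time, and add up with the triangle inequality. Each time sum is a martingale, so its variance is immediate. The total cost is the $\ell^1$ norm of the moving average coefficients divided by their $\ell^2$ norm. That ratio is at most $\sqrt h$, and it is bounded under stationarity. These two facts give the two parts of the theorem. The complete proof is Appendix~\ref{app:proof}. Beyond elementary tools it cites only Burkholder's inequality and the martingale central limit theorem.

The same device yields a second result. MOPM assume that a rescaled second moment matrix of the regressors is uniformly nonsingular. We prove that this is automatic under their other assumptions. The short proof does not depend on this addition.

\paragraph{Related Literature.}
Lag augmentation is due to \citet{TY} and \citet{DL}. From MOPM we keep the Frisch-Waugh representation of the estimator and the observation that the scores are martingale differences in reverse time. Our Lemma~\ref{lem:bartlett} is the classical calculation of \citet{Bartlett}, a version of which appears in the corrigendum \citep{Corr}. Splitting a dependent sum into one martingale per lag is a standard technique, used for example by \citet{McLeish75}. Our contribution is to notice that it disposes of both difficult steps in MOPM's theorem without shrinking the range of horizons.

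Later work has widened the theory. \citet{Xu} allows an unknown and possibly infinite lag order and general martingale difference shocks, and regroups the scores into a forward martingale. \citet{DW} study a two-stage estimator, \citet{Velez} the bootstrap in the AR(1) model, and \citet{GWX} overidentified local projections. The last two papers assume strong mixing and more than eight moments, and both maintain a high-level nonsingularity condition.

That condition has been verified for the AR(1) model by MOPM under a contiguity assumption and by \citet{Velez} for i.i.d.\ shocks. \citet{HD} approximate the second moment matrix uniformly in conditionally homoskedastic VAR(1) models. We know of no earlier verification for the whole of MOPM's model. Ours uses the recursion of \citet{LW} and two ideas from system identification: separating recent from remote shocks \citep{Simchowitz,Ziemann}, and bounding a cross term by self-normalization \citep{SR}.

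\paragraph{Outline.}
Section~\ref{sec:overview} explains the idea in the AR(1) model, and Section~\ref{sec:comp} compares it with the original argument. Section~\ref{sec:var} states the results, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:proof} proves the theorem. Appendix~\ref{app:gram} removes the high-level assumption.

\section{Overview of the Argument}\label{sec:overview}

This section is for orientation only; the formal proofs do not rely on it.

\paragraph{Model.}
Let $y_t=\rho y_{t-1}+u_t$ with $|\rho|\le1$ and $y_0=0$. Write $N=T-h$, and let $\EN$ denote the average over $t=1,\dots,N$. Iterating the model gives
\[
y_{t+h}=\rho^hu_t+\rho^{h+1}y_{t-1}+\sigma\xi_t,\qquad \xi_t=\sum_{\ell=1}^hb_\ell u_{t+\ell},
\]
where $b_\ell=\rho^{h-\ell}/\sigma$ and $\sigma$ is chosen so that $\sum_\ell b_\ell^2=1$. Let $z_t$ be $y_{t-1}$, rescaled to have bounded moments. Two claims carry the difficulty of the theorem. First, $\EN[\xi_tz_t]$ must vanish, so that estimating the nuisance coefficient is harmless. Second, $\EN[\xi_t^2u_t^2]$ must be close to its expectation, for both the central limit theorem and the standard error.

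\paragraph{One Lag at a Time.}
For the first claim, write
\[
\EN[\xi_tz_t]=\sum_{\ell=1}^hb_\ell\,\EN[u_{t+\ell}z_t].
\]
Every average on the right is an average of martingale differences, with standard deviation $O(N^{-1/2})$. The left side is therefore $O_p(\kappa/\sqrt N)$, where $\kappa=\sum_\ell|b_\ell|$. For the second claim, write
\[
\EN[\xi_t^2u_t^2]=\sum_{\ell=1}^hb_\ell^2\,\EN[u_{t+\ell}^2u_t^2]+2\sum_{\ell=1}^hb_\ell\,\EN\Big[u_{t+\ell}\cdot u_t^2\sum_{k<\ell}b_ku_{t+k}\Big].
\]
The first sum is a convex combination of sample moments that do not involve $\rho$. The second is $O_p(\kappa/\sqrt N)$ for the same reason as before.

\paragraph{The Range of Horizons.}
Both claims thus hold when $\kappa^2/N\to0$. Cauchy-Schwarz gives $\kappa^2\le h$, which covers $h=o(T)$. If $|\rho|\le1-a$, then $\kappa\le1/a$, which covers $h\le(1-a)T$.

\section{Comparison With the Original Proof}\label{sec:comp}

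Our benchmark is MOPM's proof as amended in the corrigendum. It is the only proof we know of this statement under these assumptions; we have not made a line-by-line comparison with the appendices of the later papers, which prove different statements. Table~\ref{tab:comp} shows what becomes of its sixteen lemmas.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs}\label{tab:comp}
\medskip
\begin{tabular}{l|l|l}
Task & Lemmas in MOPM & This paper\\ \hline
Comparing responses across horizons & E.4, E.6, E.7, E.9 & Not needed\\
Cross moments of regressors and errors & A.4, E.8, corrigendum & Lemma~\ref{lem:lag}\\
Sample variance of the scores & A.6, corrigendum & Lemmas~\ref{lem:lag} and \ref{lem:bartlett}\\
Moment bounds & A.7, E.3, E.5 & \eqref{eq:burk}, \eqref{eq:omega}, Lemma~\ref{lem:mom}\\
Estimation error & A.2, A.3, A.5, E.1, E.2 & Step 2\\
Central limit theorem & A.1 & Step 4 (same idea)
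\end{tabular}
\end{table}

The substantive saving is in the first three rows. MOPM need the autocovariances of $\xi_tz_t$ and $\xi_t^2u_t^2$ to decay at a controlled rate. This requires classifying the nonzero terms of fourfold sums, and bounding the response at horizon $\ell+m$ by the responses near horizon $\ell$. We never compute these autocovariances. For part (ii) of the theorem, our bounds use nothing about the coefficients $b_\ell$ except that there are $h$ of them and that their squares sum to one. Levels and quasi-differences of the data, which the corrigendum treats separately, fall under a single lemma.

\section{General Theory for the VAR($p$) Model}\label{sec:var}

The model, procedure and assumptions in this section are those of MOPM and the corrigendum. Throughout, $\|\cdot\|$ is the Frobenius norm and $\lambda_{\min}$ is the smallest eigenvalue.

\subsection{Model and Inference Procedure}

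The $n$-vector $y_t$ is observed for $t=1,\dots,T$ and obeys
\begin{equation}\label{eq:var}
y_t=\sum_{\ell=1}^pA_\ell y_{t-\ell}+u_t\quad(t\ge1),\qquad y_t=0\quad(t\le0).
\end{equation}
Put $A=(A_1,\dots,A_p)$, $A(L)=I_n-\sum_\ell A_\ell L^\ell$, and $X_t=(y_{t-1}',\dots,y_{t-p}')'$. The impulse response $\beta_i(A,h)'$ is row $i$ of the coefficient on $L^h$ in the power series $A(L)^{-1}$. The target is $\nu'\beta_1(A,h)$ for a fixed nonzero $\nu\in\mathbb R^n$. The law of $\{u_t\}$ is held fixed, and $P_A$ is the implied law of the data.

Regress $y_{1,t+h}$ on $(y_t,X_t)$ over $t=1,\dots,T-h$. Call the coefficient on $y_t$ $\hat\beta_1(h)$ and the residual $\hat\xi_{1,t}(h)$. Let $\hat u_t$ be the residual from regressing $y_t$ on $X_t$ over the same dates, and let $\hat\Sigma=(T-h)^{-1}\sum_{t=1}^{T-h}\hat u_t\hat u_t'$. The Eicker-Huber-White standard error and the t-statistic are
\[
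\hat s_1(h,\nu)=\frac1{T-h}\Big\{\sum_{t=1}^{T-h}\hat\xi_{1,t}(h)^2\,(\nu'\hat\Sigma^{-1}\hat u_t)^2\Big\}^{1/2},\qquad
\hat t(A,h)=\frac{\nu'[\hat\beta_1(h)-\beta_1(A,h)]}{\hat s_1(h,\nu)}.
\]
Where these formulas are undefined, $\hat t(A,h)$ may be given any value.

\begin{defn}[Parameter space]
For $a\in[0,1)$, $C>0$ and $\epsilon\in(0,1)$, we write $A\in\mathcal A(a,C,\epsilon)$ if
\[
A(L)=B(L)(I_n-RL),\qquad R=\diag(\rho_1,\dots,\rho_n),\qquad \max_i|\rho_i|\le1-a,
\]
for a lag polynomial $B(L)$ of order $p-1$ whose companion matrix $\mathbf B$ obeys $\|\mathbf B^\ell\|\le C(1-\epsilon)^\ell$ for every $\ell\ge1$.
\end{defn}
\noindent We fix one such factorization for each $A$. When $p=1$, $B(L)=I_n$.

\subsection{Assumptions}

\begin{asn}\label{a:mds}
The process $\{u_t\}$ is strictly stationary, and $E(u_t\mid u_s,\ s\ne t)=0$ a.s.
\end{asn}

\begin{asn}\label{a:reg}\leavevmode
\begin{enumerate}[i)]
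\item $E\|u_t\|^8<\infty$, and $\lambda_{\min}(E[u_tu_t'\mid u_s,\ s<t])\ge\delta$ a.s.\ for some constant $\delta>0$.
\item The joint cumulants of $\{u_t\otimes u_t\}$ of orders up to four are absolutely summable.
\end{enumerate}
\end{asn}

The last assumption concerns rescaled controls. With the conventions $1/0=\infty$ and $\operatorname{sign}(0)=1$, set
\[
\rho_i^*=\max\{|\rho_i|,1-\epsilon/2\},\quad
g_i(T)^2=\min\Big\{\frac1{1-\rho_i^*},T\Big\},\quad
\tilde\rho_i=\operatorname{sign}(\rho_i)\max\{|\rho_i|,\epsilon\}.
\]
Let $D_T=\diag(g_1(T),\dots,g_n(T))$ and $\tilde y_{i,t}=y_{i,t}-\tilde\rho_iy_{i,t-1}$, and define
\[
z_t(T)=\big((D_T^{-1}y_{t-1})',\ \tilde y_{t-1}',\dots,\tilde y_{t-p+1}'\big)'.
\]
This is a nonrandom, invertible linear transformation of $X_t$. The corrigendum denotes it by $G(A,T,\epsilon)^{-1}X_t$.

\begin{asn}\label{a:gram}
For all $C>0$ and $\epsilon\in(0,1)$,\footnote{MOPM write $\lim_T$ for the inner limit. Its existence plays no role, so we use $\liminf_T$.}
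\[
\lim_{\eta\downarrow0}\ \liminf_{T\to\infty}\ \inf_{A\in\mathcal A(0,C,\epsilon)}P_A\Big(\lambda_{\min}\Big(\frac1T\sum_{t=1}^Tz_t(T)z_t(T)'\Big)\ge\eta\Big)=1.
\]
\end{asn}

\subsection{Main Results}

Let $\Phi$ be the standard normal distribution function.

\begin{prop}[MOPM, Proposition 1]\label{p:main}
Suppose Assumptions~\ref{a:mds}--\ref{a:gram} hold, and fix $C>0$, $\epsilon\in(0,1)$ and $x\in\mathbb R$. As $T\to\infty$:
\begin{enumerate}[i)]
\item For every $a\in(0,1)$,
\[
\sup_{A\in\mathcal A(a,C,\epsilon)}\ \sup_{1\le h\le(1-a)T}\big|P_A(\hat t(A,h)\le x)-\Phi(x)\big|\to0.
\]
\item For every sequence of positive integers $\bar h_T$ with $\bar h_T/T\to0$,
\[
\sup_{A\in\mathcal A(0,C,\epsilon)}\ \sup_{1\le h\le\bar h_T}\big|P_A(\hat t(A,h)\le x)-\Phi(x)\big|\to0.
\]
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:proof}.\end{proof}

\begin{prop}\label{p:gram}
Assumptions~\ref{a:mds} and \ref{a:reg} imply Assumption~\ref{a:gram}.
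\end{prop}
\begin{proof}See Appendix~\ref{app:gram}.\end{proof}

\paragraph{Remarks.}
\begin{enumerate}
\item The proof gives asymptotic normality along any sequence of horizons $h$ and coefficients $A\in\mathcal A(0,C,\epsilon)$ for which
\[
\frac1{T-h}\cdot\frac{\big(\sum_{\ell=0}^{h-1}\|\beta_1(A,\ell)\|\big)^2}{\sum_{\ell=0}^{h-1}\|\beta_1(A,\ell)\|^2}\to0.
\]
In particular, part (i) needs only $|\rho_1|\le1-a$. The other variables may have unit roots.

\item We use only that $u_t$ has mean zero given its past and, separately, given its future. We never condition on both at once.

\item The 2021 article states Assumption~\ref{a:gram} with $(I_p\otimes D_T^{-1})X_t$ in place of $z_t(T)$. Appendix~\ref{app:proof} applies unchanged to that version, because the proof of Lemma~\ref{lem:mom} bounds the moments of this vector too.
\end{enumerate}

\section{Conclusion and Directions for Future Research}\label{sec:conc}

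The uniform validity of lag-augmented local projections rests on two martingale properties. Backward in time, the scores are martingale differences, which gives normality. Forward in time, each lag of the forecast error generates a martingale, which controls the remainders. No separate assumption on the regressors is required.

We have kept $n$ and $p$ fixed. Since Lemma~\ref{lem:lag} is a finite-sample inequality, it may also be useful when the lag length grows, or for the bootstrap in VAR($p$) models. We have not pursued either extension.

\appendix

\section{Proof of Proposition~\ref{p:main}}\label{app:proof}

\paragraph{Notation.}
Let $\F_t=\sigma(u_s:s\le t)$, $\Sigma=E(u_tu_t')$ and $\|Y\|_q=(E\|Y\|^q)^{1/q}$. Note that $\lambda_{\min}(\Sigma)\ge\delta$. Write $N=T-h$ and $\EN[Y_t]=N^{-1}\sum_{t=1}^NY_t$. The letter $K$ denotes finite constants that depend only on $n,p,C,\epsilon,\nu$ and the law of $\{u_t\}$.

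We cite two classical results. The first is Burkholder's inequality \citep[Thm.~2.10]{HH}: scalar martingale differences $d_j$ satisfy $E(\sum_jd_j)^8\le KE(\sum_jd_j^2)^4$. By Minkowski's inequality, it implies that for finitely many nonrandom vectors $c_j$,
\begin{equation}\label{eq:burk}
\Big\|\sum_jc_j'u_j\Big\|_8\le K\Big(\sum_j\|c_j\|^2\Big)^{1/2}.
\end{equation}
The second is the martingale central limit theorem \citep[Thm.~2.3]{McLeish74}: if a martingale difference array satisfies $E\max_t\chi_t^2\to0$ and $\sum_t\chi_t^2\to_p1$, then $\sum_t\chi_t\to_d\mathcal N(0,1)$. Lemmas~\ref{lem:lag}--\ref{lem:mom} are proved directly after the main argument.

\paragraph{Proof.}
It suffices to show that $\hat t(A_T,h_T)\to_d\mathcal N(0,1)$ along every sequence $(A_T,h_T)$ in the range of part (i) or of part (ii), since a sequence can be chosen to approach the supremum. Fix such a sequence and drop the subscript $T$. In both parts $N\to\infty$.

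\medskip\noindent\emph{Step 1: Normalization.}
Define
\[
\sigma^2=\sum_{\ell=0}^{h-1}\|\beta_1(A,\ell)\|^2\ge1,\qquad b_\ell=\frac{\beta_1(A,h-\ell)}\sigma,\qquad
\xi_t=\sum_{\ell=1}^hb_\ell'u_{t+\ell},\qquad\kappa=\sum_{\ell=1}^h\|b_\ell\|.
\]
Then $\sum_\ell\|b_\ell\|^2=1$. In part (ii), $\kappa\le\sqrt h$ by Cauchy-Schwarz. In part (i), $\kappa\le K/a$ by Lemma~\ref{lem:mom}. In both cases
\begin{equation}\label{eq:kappa}
\kappa/\sqrt N\to0,
\end{equation}
and we need not distinguish the parts again.

Let $z_t=z_t(N)$, $W_t=(u_t',z_t')'$, $e_t=\nu'\Sigma^{-1}u_t$ and $\hat e_t=\nu'\hat\Sigma^{-1}\hat u_t$. By \eqref{eq:burk} and Lemma~\ref{lem:mom},
\begin{equation}\label{eq:mom}
\|\xi_t\|_8+\|e_t\|_8+\|W_t\|_8\le K\qquad(1\le t\le N).
\end{equation}
Iterating \eqref{eq:var} gives $y_{1,t+h}=\beta_1(A,h)'u_t+\gamma'z_t+\sigma\xi_t$ for a nonrandom $\gamma$. Because $y_t=u_t+AX_t$, the regressors $(y_t,X_t)$ are an invertible linear transformation of $W_t$. Hence $\hat\xi_{1,t}(h)=\sigma\hat\xi_t$, and
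\begin{align*}
\hat\xi_t&=\xi_t-\hat\theta'W_t, & \hat\theta&=\EN[W_tW_t']^{-1}\EN[W_t\xi_t],\\
\hat u_t&=u_t-\hat\Pi z_t, & \hat\Pi&=\EN[u_tz_t']\,\EN[z_tz_t']^{-1}.
\end{align*}
Step 2 shows that all inverses exist with probability tending to one. The Frisch-Waugh theorem gives $\hat\beta_1(h)-\beta_1(A,h)=\sigma\hat\Sigma^{-1}\EN[\hat u_t\xi_t]$, so
\begin{equation}\label{eq:t}
\hat t(A,h)=\frac{\sqrt N\,\EN[\xi_t\hat e_t]}{\EN[\hat\xi_t^2\hat e_t^2]^{1/2}}.
\end{equation}

\medskip\noindent\emph{Step 2: Estimation error.}
Apply Lemma~\ref{lem:lag} first with the single lag $\ell=0$ and $V_{t,0}=z_t$, and then with $c_\ell=b_\ell$ and $V_{t,\ell}=W_t$. This gives
\[
\EN[u_tz_t']=O_p(N^{-1/2}),\qquad\EN[W_t\xi_t]=O_p(\kappa/\sqrt N)=o_p(1).
\]
Lemma~\ref{lem:bartlett} gives $\EN[u_tu_t']=\Sigma+O_p(N^{-1/2})$. Assumption~\ref{a:gram} at sample size $N$ gives $\EN[z_tz_t']^{-1}=O_p(1)$. So the diagonal blocks of $\EN[W_tW_t']$ have $O_p(1)$ inverses while its off-diagonal blocks vanish, and $\hat\theta=o_p(1)$. Moreover, $\hat\Pi=O_p(N^{-1/2})$ and $\hat\Sigma=\EN[u_tu_t']-\hat\Pi\,\EN[z_tu_t']=\Sigma+O_p(N^{-1/2})$. Thus $\hat e_t=e_t+\hat\phi'W_t$ with $\hat\phi=O_p(N^{-1/2})$.

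The numerator of \eqref{eq:t} therefore differs from $\sqrt N\,\EN[\xi_te_t]$ by $\sqrt N\hat\phi'\EN[W_t\xi_t]=o_p(1)$. For the denominator,
\[
|\hat\xi_t\hat e_t-\xi_te_t|\le\big(\|\hat\theta\|\,|e_t|+\|\hat\phi\|\,|\xi_t|+\|\hat\theta\|\,\|\hat\phi\|\,\|W_t\|\big)\|W_t\|,
\]
so $\EN[(\hat\xi_t\hat e_t-\xi_te_t)^2]=o_p(1)$ by \eqref{eq:mom} and Markov's inequality. By the triangle inequality,
\begin{equation}\label{eq:t2}
\hat t(A,h)=\frac{\sqrt N\,\EN[\xi_te_t]+o_p(1)}{\EN[\xi_t^2e_t^2]^{1/2}+o_p(1)}.
\end{equation}

\medskip\noindent\emph{Step 3: The squared scores.}
Put $V_{t,\ell}=e_t^2\sum_{k=1}^{\ell-1}b_k'u_{t+k}$. Expanding $\xi_t^2$,
\[
\EN[\xi_t^2e_t^2]=\sum_{\ell=1}^hb_\ell'\,\EN[e_t^2u_{t+\ell}u_{t+\ell}']\,b_\ell+2\,\EN\Big[\sum_{\ell=1}^h(b_\ell'u_{t+\ell})V_{t,\ell}\Big].
\]
The variable $V_{t,\ell}$ is $\F_{t+\ell-1}$-measurable, and $\|V_{t,\ell}\|_{8/3}\le K$ by H\"older's inequality and \eqref{eq:burk}. Lemma~\ref{lem:lag} shows that the second term is $O_p(\kappa/\sqrt N)$. Let $\omega^2$ be the mean of the first term. By Lemma~\ref{lem:bartlett}, that term lies within $\sum_\ell\|b_\ell\|^2K/\sqrt N=K/\sqrt N$ of $\omega^2$ in $L^2$. Conditioning on $\F_{t+\ell-1}$ and using Assumption~\ref{a:reg}(i),
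\begin{equation}\label{eq:omega}
\omega^2=\sum_{\ell=1}^hE[e_t^2(b_\ell'u_{t+\ell})^2]\ge\delta E(e_t^2)=\delta\,\nu'\Sigma^{-1}\nu>0.
\end{equation}
Together with \eqref{eq:kappa}, this yields $\EN[\xi_t^2e_t^2]/\omega^2\to_p1$.

\medskip\noindent\emph{Step 4: Normality.}
Let $\chi_t=\xi_te_t/(\omega\sqrt N)$. As in MOPM, read the sample backward. Both $\xi_t$ and $\chi_{t+1},\dots,\chi_N$ are functions of $(u_s)_{s>t}$, and $E(e_t\mid u_s,\ s>t)=0$. So $\chi_N,\dots,\chi_1$ are martingale differences. Step 3 gives $\sum_t\chi_t^2\to_p1$, while \eqref{eq:mom} and \eqref{eq:omega} give $E\max_t\chi_t^4\le\sum_tE\chi_t^4\le K/N$. Hence $\sum_t\chi_t\to_d\mathcal N(0,1)$. To finish, divide the numerator and denominator of \eqref{eq:t2} by $\omega$, which is bounded away from zero. \qed

\begin{lem}[One lag at a time]\label{lem:lag}
Let $t$ range over $N$ consecutive integers and $\ell$ over a finite set of integers. Let $c_\ell\in\mathbb R^n$ be nonrandom, and let the random vectors $V_{t,\ell}$ be $\F_{t+\ell-1}$-measurable. Then
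\[
\Big\|\sum_t\sum_\ell(c_\ell'u_{t+\ell})V_{t,\ell}\Big\|_2\le K\sqrt N\,\max_{t,\ell}\|V_{t,\ell}\|_{8/3}\sum_\ell\|c_\ell\|.
\]
\end{lem}
\begin{proof}
For fixed $\ell$, the $N$ summands are martingale differences and hence orthogonal. By H\"older's inequality, each has $L^2$ norm at most $\|c_\ell\|\,\|u_1\|_8\|V_{t,\ell}\|_{8/3}$. Add over $t$ by orthogonality and over $\ell$ by the triangle inequality.
\end{proof}

\begin{lem}[Sample moments of the innovations]\label{lem:bartlett}
Let $Y_t$ and $Z_t$ be entries of $u_t\otimes u_t$. Then $\var(\EN[Y_t])\le K/N$ and $\var(\EN[Y_tZ_{t+\ell}])\le K/N$ for all $N$ and $\ell$.
\end{lem}
\begin{proof}
The variance of the average of $N$ consecutive terms of a stationary sequence is at most $N^{-1}$ times the sum of its absolute autocovariances. With Assumption~\ref{a:reg}(ii), this gives the first bound. Centering $Y$ and $Z$ changes $Y_tZ_{t+\ell}$ by a constant and two terms covered by the first bound, so we may take both to have mean zero. Then
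\begin{align*}
\cov(Y_0Z_\ell,Y_jZ_{j+\ell})={}&\cov(Y_0,Y_j)\cov(Z_\ell,Z_{j+\ell})+\cov(Y_0,Z_{j+\ell})\cov(Z_\ell,Y_j)\\
&+\cum(Y_0,Z_\ell,Y_j,Z_{j+\ell}).
\end{align*}
Bound the second factor of each product by $K$. By Assumption~\ref{a:reg}(ii), the absolute sum over $j$ is then bounded uniformly in $\ell$.
\end{proof}

\begin{lem}[Size of responses and regressors]\label{lem:mom}
If $A\in\mathcal A(0,C,\epsilon)$, then $\sum_{\ell\ge0}\|\beta_1(A,\ell)\|\le K/(1-|\rho_1|)$, and $\|z_t(N)\|_8\le K$ for $1\le t\le N$.
\end{lem}
\begin{proof}
Write $B(L)^{-1}=\sum_{j\ge0}\Theta_jL^j$. For $j\ge1$, $\Theta_j$ is a block of $\mathbf B^j$ (or zero if $p=1$), so $\sum_j\|\Theta_j\|\le K$. From $A(L)^{-1}=(I_n-RL)^{-1}B(L)^{-1}$ we get
\[
\|\beta_i(A,\ell)\|\le\sum_{j=0}^\ell\|\Theta_j\|\,|\rho_i|^{\ell-j}.
\]
Summing over $\ell$ proves the first claim. The triangle inequality in $\ell^2$ gives $\sum_{\ell<N}\|\beta_i(A,\ell)\|^2\le K\sum_{\ell<N}\rho_i^{2\ell}\le Kg_i(N)^2$. As $y_{i,t}=\sum_{\ell<t}\beta_i(A,\ell)'u_{t-\ell}$, inequality \eqref{eq:burk} yields $\|y_{i,t}\|_8\le Kg_i(N)$ for $t\le N$. If $|\rho_i|<\epsilon$, then $g_i(N)\le K$, and so $\|\tilde y_{i,t}\|_8\le K$. If $|\rho_i|\ge\epsilon$, then $\tilde y_{i,t}$ is entry $i$ of $\sum_{j<t}\Theta_ju_{t-j}$, and \eqref{eq:burk} gives the same bound.
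\end{proof}

\section{Verification of Assumption~\ref{a:gram}}\label{app:gram}

This appendix proves Proposition~\ref{p:gram}. We split the regressors into the contribution of the latest $m$ shocks and a remainder. When $m/T$ is small, the first part obeys an approximate law of large numbers, and the remainder is determined too early to cancel it. We write $g_i=g_i(T)$ and $z_t=z_t(T)$, and $\succeq$ denotes the positive semidefinite order. Lemmas~\ref{lem:lag}--\ref{lem:mom} are available, since they do not use Assumption~\ref{a:gram}.

\paragraph{Change of Coordinates.}
Let $v_t=y_t-Ry_{t-1}$. Much as in \citet{GWX}, we work with
\[
x_t=\big(v_{t-1}',\dots,v_{t-p+1}',(D_T^{-1}y_{t-p})'\big)'.
\]
Since $|\tilde\rho_i|\ge\epsilon$ and $g_i\ge1$, the recursion $y_{i,s-1}=(y_{i,s}-\tilde y_{i,s})/\tilde\rho_i$ expresses $y_{i,t-1}/g_i,\dots,y_{i,t-p}/g_i$ as linear functions of $z_t$ with bounded coefficients. Also $v_{i,s}=\tilde y_{i,s}$ unless $|\rho_i|<\epsilon$, in which case $g_i\le K$. Hence $x_t=Hz_t$ for a square matrix $H$ with $\|H\|\le K$. It follows that $\|x_t\|_8\le K$ and $\lambda_{\min}(\sum_tx_tx_t')\le K\lambda_{\min}(\sum_tz_tz_t')$. It thus suffices to prove the assertion for $x_t$.

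\paragraph{Variance Due to Recent Shocks.}
We have $x_t=\sum_{j=1}^{t-1}\Psi_ju_{t-j}$, where, for any $c=(c_1',\dots,c_p')'\in\mathbb R^{np}$, the series $\Psi(L)=\sum_{j\ge1}\Psi_jL^j$ satisfies
\[
c'\Psi(L)B(L)=\sum_{j=1}^{p-1}c_j'L^j+\sum_{k\ge0}c_p'D_T^{-1}R^kL^{p+k}.
\]
The coefficients of $B(L)$ are bounded. Comparing coefficients up to $L^m$, for $p\le m\le T$, therefore gives
\[
K\sum_{j=1}^m\|\Psi_j'c\|^2\ge\sum_{j=1}^{p-1}\|c_j\|^2+\sum_{i=1}^n\frac{c_{p,i}^2}{g_i^2}\sum_{k=0}^{m-p}\rho_i^{2k}.
\]
By monotonicity, $\sum_{k=0}^{m-p}\rho_i^{2k}\ge\frac{m-p+1}T\sum_{k<T}\rho_i^{2k}$. Further, $\sum_{k<T}\rho_i^{2k}\ge g_i^2/K$. Indeed, if $|\rho_i|\le1-\epsilon/2$, then $g_i^2\le2/\epsilon$. Otherwise $1-|\rho_i|\le g_i^{-2}$, and Bernoulli's inequality gives $\rho_i^{2k}\ge1/2$ for $0\le k\le g_i^2/4$.

Now fix $\tau\in(0,1/8)$ and set $m=\lceil\tau T\rceil$. No constant $K$ below depends on $\tau$. For $T\ge2p/\tau$ we have $m-p+1\ge\tau T/2$ and $m\le2\tau T\le T/4$. Therefore
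\begin{equation}\label{eq:Gamma}
\Gamma\equiv\sum_{j=1}^m\Psi_j\Sigma\Psi_j'\succeq\frac\tau KI_{np}.
\end{equation}
From here on, $t$ ranges over $m<t\le T$. Put $Q_j=\Gamma^{-1/2}\Psi_j$ and split
\[
\Gamma^{-1/2}x_t=\alpha_t+r_t,\qquad\alpha_t=\sum_{j=1}^mQ_ju_{t-j}.
\]
The remainder $r_t$ is $\F_{t-m-1}$-measurable. Since $\sum_{j\le m}Q_j\Sigma Q_j'=I_{np}$, we have
\begin{equation}\label{eq:Q}
\sum_{j\le m}\|Q_j\|^2\le K,\qquad\sum_{j\le m}\|Q_j\|\le K\sqrt{\tau T},\qquad\|r_t\|_8\le K/\sqrt\tau,
\end{equation}
where the last bound uses \eqref{eq:burk} and \eqref{eq:Gamma}.

Expand $\alpha_t\alpha_t'$ as in Step 3. The diagonal terms $Q_ju_{t-j}u_{t-j}'Q_j'$ are covered by the first bound of Lemma~\ref{lem:bartlett}. The cross terms are covered by Lemma~\ref{lem:lag}, applied to each row of $Q_j$ with $\ell=-j$ and $V_{t,-j}=\sum_{j<k\le m}Q_ku_{t-k}$. The result is
\begin{equation}\label{eq:alpha}
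\Big\|\sum_t\alpha_t\alpha_t'-(T-m)I_{np}\Big\|_2\le K\sqrt T+K\sqrt T\sqrt{\tau T}\le K\sqrt\tau\,T.
\end{equation}

\paragraph{The Cross Term.}
We use the recursion of \citet{LW}, again one lag at a time. Fix $1\le j\le m$ and define
\[
S_t=\frac T8I_{np}+\sum_{s=m+1}^tr_sr_s',\qquad M_{j,t}=\sum_{s=m+1}^tr_su_{s-j}',\qquad q_t=r_t'S_t^{-1}r_t,
\]
with $S_m=\frac T8I_{np}$ and $M_{j,m}=0$. Because $S_t\succeq S_{t-1}$,
\[
\|S_t^{-1/2}M_{j,t}\|^2\le\|S_{t-1}^{-1/2}M_{j,t-1}\|^2+2r_t'S_t^{-1}M_{j,t-1}u_{t-j}+q_t\|u_{t-j}\|^2.
\]
The middle term has mean zero, as $r_t$, $S_t$ and $M_{j,t-1}$ are $\F_{t-j-1}$-measurable. Summing over $t$ and applying Cauchy-Schwarz,
\[
E\|S_T^{-1/2}M_{j,T}\|^2\le\Big(E\sum_tq_t\Big)^{1/2}\Big(E\sum_tq_t\|u_{t-j}\|^4\Big)^{1/2}.
\]
The second expectation on the right is at most $K/\tau$, by $q_t\le8\|r_t\|^2/T$ and \eqref{eq:Q}. For the first, $\det S_{t-1}=(1-q_t)\det S_t$ implies $q_t\le\log(\det S_t/\det S_{t-1})$. Telescoping and Jensen's inequality give
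\[
E\sum_tq_t\le np\,E\log\Big(1+\frac8T\sum_t\|r_t\|^2\Big)\le K\log(1/\tau).
\]
Let $\Delta=S_T^{-1/2}\sum_tr_t\alpha_t'=\sum_{j\le m}S_T^{-1/2}M_{j,T}Q_j'$. By the triangle inequality and \eqref{eq:Q},
\begin{equation}\label{eq:Delta}
E\|\Delta\|^2\le K\tau T\,\{\tau^{-1}\log(1/\tau)\}^{1/2}=KT\{\tau\log(1/\tau)\}^{1/2}.
\end{equation}

\paragraph{Conclusion of Proof.}
Completing the square,
\[
\sum_t(\alpha_t+r_t)(\alpha_t+r_t)'=\sum_t\alpha_t\alpha_t'+(S_T^{1/2}+\Delta)'(S_T^{1/2}+\Delta)-\Delta'\Delta-\frac T8I_{np}.
\]
By \eqref{eq:alpha}, \eqref{eq:Delta} and Markov's inequality, the bounds $\sum_t\alpha_t\alpha_t'\succeq\frac T2I_{np}$ and $\|\Delta\|^2\le T/4$ hold together with probability at least $1-K\{\tau\log(1/\tau)\}^{1/2}$. On that event the displayed matrix is $\succeq\frac T8I_{np}$, so
\[
\frac1T\sum_{t=1}^Tx_tx_t'\succeq\frac18\Gamma\succeq\frac\tau KI_{np}.
\]
This holds for every $A\in\mathcal A(0,C,\epsilon)$ and every $T\ge2p/\tau$. Letting $T\to\infty$ and then $\tau\downarrow0$ gives Assumption~\ref{a:gram}. \qed

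\end{document}
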